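# Sharp thresholds for rank-one convexification of support vector machines with the 0–1 loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many datapoints must be convexified together for the rank-one relaxations of Choi, Cepeda, Gómez and Han to be accurate for support vector machines with the 0–1 loss. The data are $n$ random points in fixed dimension $p$, with a linear Bayes classifier of risk $\eta$. We show that, as $n\to\infty$, the whole improvement in relative gap occurs at a single subset size $m$. For a fixed penalty and $p$ not divisible by three, $m=\lfloor p/3\rfloor+2$. With smaller subsets the gap tends to one. With subsets of size up to $m$ it tends to $\max\{0,1-1/(m\eta)\}$, and using all $2^n$ subsets gives the same limit. If $\eta<1/m$, the classes have a margin, the label noise is interior and the penalty is a large constant, then subsets of size up to $m$ solve the mixed-integer problem exactly with high probability.

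## 1 Introduction

Given datapoints $(a_i,y_i)\in\mathbb R^p\times\{-1,1\}$, $i=1,\dots,n$, and a penalty $\lambda>0$, let $b_i=y_ia_i$. We consider the support vector machine (SVM) with the 0–1 loss,

$$
\zeta=\min_{w\in\mathbb R^p,\ z\in\{0,1\}^n}\ \|w\|^2+\lambda\sum_{i=1}^n z_i\quad\text{s.t.}\quad(1-b_i^\top w)(1-z_i)\le0,\quad i=1,\dots,n. \tag{1}
$$

Choi, Cepeda, Gómez and Han [6] relax (1) using one conic constraint for each member of a chosen collection of sets of datapoints. Taking all sets with at most $\kappa$ elements gives what we call *level $\kappa$*:

$$
\begin{aligned}
\zeta_\kappa=\min_{w,W,z}\ &\operatorname{tr}W+\lambda\sum_{i=1}^n z_i\\
\text{s.t. }&\begin{pmatrix}\sum_{i\in L}z_i&-x_L^\top\\-x_L&X_L\end{pmatrix}\text{ is copositive for all }L\text{ with }1\le|L|\le\kappa,\\
&W\succeq ww^\top,\quad z\in[0,1]^n.
\end{aligned}\tag{2}
$$

Here $B$ has rows $b_i^\top$, $x=\mathbf 1-Bw$ and $X=xx^\top+B(W-ww^\top)B^\top$. Problem (2) is a semidefinite representable relaxation of (1) [6, Propositions 9 and 10], so $\zeta_1\le\dots\le\zeta_n\le\zeta$.

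Level $\kappa$ has order $n^\kappa$ constraints. Accordingly, [6] recommends a small $\kappa$ and experiments with sets of size one and two. We ask how large $\kappa$ has to be on typical data, and what is gained by increasing it further. We work in the regime for which (2) was designed, with many datapoints and few features.

One might expect the bound to improve steadily until $\kappa=p+1$, the number of points in general position needed to witness that the classes are not separable. Instead, the relative gap changes only once. Suppose that the Bayes classifier is linear with risk $\eta>0$, that $\lambda$ is fixed and that $p$ is not a multiple of three. Then, in probability,

$$
\frac{\zeta-\zeta_\kappa}{\zeta}\ \longrightarrow\
\begin{cases}
1&\text{if }\kappa<m,\\[2pt]
\Big(1-\dfrac1{m\eta}\Big)_+&\text{if }m\le\kappa\le n,
\end{cases}
\qquad\text{where } m=\Big\lfloor\frac p3\Big\rfloor+2. \tag{3}
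$$

The limit depends on the distribution only through $p$ and $\eta$.

**Contributions and outline.** Theorem 1 proves (3), and its analogue for penalties that vary with $n$, without margin or moment assumptions. We also describe the optimal $z$ in each regime, and find the exact order of $\zeta_\kappa$ below the threshold. Theorem 2 gives conditions under which the relaxation has a unique optimal solution, which is integral. Under those conditions, $\kappa=m$ and $\eta=1/m$ are the thresholds for exactness in every dimension (Corollary 2).

In §2 we present the data model, and in §3 we discuss related work. We prove upper bounds on $\zeta_\kappa$ in §4 and matching lower bounds in §5. In §6 we study exactness, in §7 we apply the results to the Gaussian instances of [6], and in §8 we conclude.

**Notation.** We write $[n]=\{1,\dots,n\}$, $z(L)=\sum_{i\in L}z_i$, $(t)_+=\max\{t,0\}$ and $\Sigma=W-ww^\top$. Subscripts $L$ select subvectors and principal submatrices, and $\|\cdot\|$ is the Euclidean norm. Densities on the unit sphere $\mathbb S\subset\mathbb R^p$ refer to surface measure. For a function $g$ on $\mathbb S$ we put $\bar g(u)=g(-u)$. We set $0/0=0$.

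Limits are taken as $n\to\infty$ with the distribution of the data fixed, and $\lambda$ may depend on $n$. "With high probability" means with probability tending to one, and $o_P(1)$ denotes a term tending to zero in probability. Constants $C$ may change from line to line. They do not depend on $n$, on $\lambda$, or on the distance parameter $\delta$ used below.

## 2 Support vector machines with random data

### 2.1 The data model

The following assumption is in force throughout.

**Assumption 1.** The datapoints are independent and identically distributed, $p\ge2$, and the direction $u_i=b_i/\|b_i\|$ is well defined and has a density $f$ on $\mathbb S$. There is a vector $w^\circ\ne0$, with hemispheres $H^\pm=\{u\in\mathbb S:\pm u^\top w^\circ>0\}$, such that $\bar f\le f$ on $H^+$, strictly wherever $f>0$. Finally, $\eta:=\int_{H^-}f>0$.

Note that $\eta<1/2$. The conditions on $f$ hold, for example, if $a_i$ consists of an intercept and features with a joint density, and $\mathbb P(y_i=\operatorname{sign}(a_i^\top w^\circ)\mid a_i)>1/2$ almost surely. In that case $\eta$ is the Bayes risk. The label noise may depend arbitrarily on the features.

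Let $N^\pm=\{i:u_i\in H^\pm\}$. We call the points in $N^-$ *mislabeled*, and denote the indicator vector of $N^-$ by $z^\circ$.

**Proposition 1.** *If $\lambda n\to\infty$, then $\zeta/(\lambda n)\to\eta$ in probability.*

*Proof.* Fix $w\neq0$. For almost every $u$, exactly one of $u$ and $-u$ has a negative inner product with $w$. Hence $\mathbb P(b_i^\top w\le0)\ge\int_{H^+}\min\{f,\bar f\}=\eta$, and this also holds for $w=0$. Empirical frequencies of halfspaces converge uniformly to their probabilities [14], so

$$
\min_w\ \tfrac1n\,|\{i:b_i^\top w\le0\}|\ \ge\ \eta-o_P(1). \tag{4}
$$

This proves the lower bound. Conversely, taking $w=tw^\circ$ with $t$ fixed gives $\zeta/(\lambda n)\le\mathbb P(b_i^\top w^\circ<1/t)+o_P(1)$. This probability tends to $\eta$ as $t\to\infty$. ∎

### 2.2 Geometric form of the relaxation

Let $\mathcal B_L=\operatorname{conv}\{b_i:i\in L\}$, and let $\delta_L$ be the distance from $\mathcal B_L$ to the origin. The next proposition restates the rank-one inequalities of [6] in these terms.

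**Proposition 2.** *If $\Sigma\succeq0$, then the constraint of (2) associated with $L$ is equivalent to*

$$
z(L)\ge2t(1-c^\top w)-t^2\big[(1-c^\top w)^2+c^\top\Sigma c\big]\qquad\forall\,t\ge0,\ c\in\mathcal B_L. \tag{5}
$$

*In particular:*

*(a) It holds whenever $z(L)\ge1$.*

*(b) If $w=0$ and $W=sI$, then it reads $z(L)\ge1/(1+s\delta_L^2)$.*

*(c) It implies $z(L)\ge1/(1+\|c\|^2\operatorname{tr}W)$ for each $c\in\mathcal B_L$ with $c^\top w\le0$.*

*Proof.* Since $X\succeq0$, it suffices to test copositivity on vectors $(1,td)$, where $t\ge 0$ and $d$ is in the standard simplex. Setting $c=\sum_{i\in L}d_ib_i$ gives (5). The maximum of its right-hand side over $t\ge0$ is

$$
\frac{(1-c^\top w)_+^2}{(1-c^\top w)^2+c^\top\Sigma c}.
$$

This gives (a) and (b). For (c), use $1-c^\top w\ge1$ and $c^\top\Sigma c\le\|c\|^2\operatorname{tr}W$. ∎

**The critical level.** The point $(w,W,z)=(0,0,\mathbf 1)$ is feasible, so optimal solutions satisfy $\operatorname{tr}W\le\lambda n$. By Proposition 2, the relevant scale for $\delta_L$ is therefore $(\lambda n)^{-1/2}$. We will see that the number of $k$-sets at this scale through a typical datapoint is governed by

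$$
\Delta_k=n^{k-1}(\lambda n)^{-(p-k+1)/2},\qquad k\in[p+1].
$$

These numbers increase with $k$ when $\lambda n\ge1$. We say that $m\in\{2,\dots,p+1\}$ is the *critical level* if

$$
\Delta_{m-1}\to0\qquad\text{and}\qquad\Delta_m\to\infty .
$$

The first condition forces $\lambda n\to\infty$.

If $\lambda n$ is proportional to $n^\beta$ with $\beta>0$, then $m=\lfloor\beta p/(\beta+2)\rfloor+2$, provided that $\beta p/(\beta+2)$ is not an integer. A fixed penalty corresponds to $\beta=1$. With $\lambda=\log n$, the critical level is $\lfloor p/3\rfloor+2$ for every $p$.

## 3 Background

**Relaxations of SVMs with the 0–1 loss.** Problem (1) goes back to Cortes and Vapnik [7], and Brooks [4] studied big-M formulations for it. Cepeda, Gómez and Han [5] derived a conic relaxation by convexifying one datapoint at a time. The extension to sets of datapoints in [6] builds on the rank-one convexification of Atamtürk and Gómez [1] for sparse regression. In [5, 6], the performance of these relaxations on random data is assessed computationally. To our knowledge, the limiting gaps and exactness thresholds of (2) have not been determined before.

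**Covering formulations.** The system $b_i^\top w\ge1$, $i\in L$, is infeasible precisely when $\delta_L=0$. The constraint for $L$ then becomes $z(L)\ge1$. Such covering inequalities underlie exact methods for maximum feasible subsystems and halfspace depth [10, 11, 3]. Under Assumption 1 they require $|L|\ge p+1$ almost surely, so all the strength of lower levels comes from sets that are feasible with a very small margin.

Our lower bounds use the classical duality between covering and fractional packing. For pairs, matching nearby points with opposite labels is also a known way to bound classification error [2]. The main task here is to pack nearly infeasible sets of any given size, at the smallest possible distance and with prescribed loads on the datapoints.

**Guarantees on random data.** Pilanci, Wainwright and El Ghaoui [12] prove exactness of Boolean relaxations of sparse regression on random designs. Fattahi and Gómez [8] construct compact inner convexifications, exact with high probability, for banded quadratics with indicators. Talwar [13] shows that hinge loss minimizers resist label errors under distributional conditions. None of these results concerns the value of (2).

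## 4 Upper bounds on the relaxations

We construct feasible solutions in which $w=0$ and $W$ is a large multiple of the identity. Given $M\ge1$, call an index $i$ *regular* if $f(u_i)\le M$ and $\|b_i\|\ge1/M$.

**Proposition 3.** *Fix $M$. If $|L|=j\le p$, then for all $\delta>0$,*

$$
\mathbb P(\text{all indices in }L\text{ are regular and }\delta_L\le\delta)\le C\delta^{p-j+1}.
$$

*Proof.* Suppose that a convex combination $\sum_{i\in L} d_ib_i$ of regular points has norm at most $\delta$. Some $d_i$ is at least $1/j$, so $u_i$ lies within distance $jM\delta$ of the span of the other $j-1$ vectors. The part of $\mathbb S$ within this distance of a given subspace of dimension at most $j-1$ has measure at most $C\delta^{p-j+1}$. Condition on the other vectors, use $f(u_i)\le M$, and sum over $i\in L$. ∎

**Proposition 4 (Upper bounds).** *Let $2\le m\le p+1$ and $0<\epsilon\le1/m$. There is a constant $C$, depending on $\epsilon$, such that if $\lambda n\ge1$ then with high probability*

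$$
\frac{\zeta_{m-1}}{\lambda n}\le(p+3)\epsilon+C\Delta_{m-1}
\qquad\text{and}\qquad
\frac{\zeta_n}{\lambda n}\le\frac1m+(p+3)\epsilon+C\Delta_{m-1}.
$$

*Proof.* Choose $M$ so that an index is regular with probability at least $1-\epsilon$. Set $s=\epsilon\lambda n$ and $\delta=1/(\epsilon\sqrt{\lambda n})$, so that $s\delta^2=1/\epsilon$. Call $i$ *exceptional* if it is not regular, or if it belongs to a set $L$ of fewer than $m$ regular indices with $\delta_L\le\delta$. By Proposition 3,

$$
\mathbb P(i\text{ is exceptional})\le\epsilon+C\sum_{j=1}^{m-1}n^{j-1}\delta^{p-j+1}\le\epsilon+C\Delta_{m-1}.
$$

Let $w=0$ and $W=sI$. Set $z_i=1$ for exceptional indices and $z_i=\epsilon$ for the others. Sets containing an exceptional index satisfy their constraints by Proposition 2(a). Any other set with $|L|<m$ has $\delta_L>\delta$, and satisfies its constraint by Proposition 2(b). Thus the point is feasible at level $m-1$.

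Now use $z_i=1/m$ in place of $z_i=\epsilon$. Every set with $|L|\ge m$ then has $z(L)\ge1$, so the point is feasible at level $n$. Evaluating the objective at the two points proves both bounds in expectation, with $p+2$ in place of $p+3$.

Finally, replacing datapoint $i$ changes $\zeta_\kappa$ by at most $\lambda$, because any feasible point remains feasible once $z_i$ is raised to one. The bounded differences inequality [9] gives $\mathbb P(\zeta_\kappa\ge\mathbb E\zeta_\kappa+\epsilon\lambda n)\le e^{-2\epsilon^2n}$. ∎

**Remark 1 (Ideal formulations on small sets).** The first bound persists if, for every $|L|<m$, we impose the full convex hull of

$$
\{(w,W,z_L):W\succeq ww^\top,\ z_L\in\{0,1\}^L,\ (1-b_i^\top w)(1-z_i)\le0\ \ \forall i\in L\}.
$$

Indeed, let $L'$ consist of the non-exceptional indices of $L$, and let $c$ be the shortest vector of $\mathcal B_{L'}$. Put $v=c/\|c\|^2$, or $v=0$ if $L'$ is empty. Then $b_i^\top v\ge1$ on $L'$ and $\|v\|^2\le\epsilon s$.

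Combine $(w,z_L)=(v,\mathbf 1_{L\setminus L'})$ with weight $1-\epsilon$ and $(-\frac{1-\epsilon}{\epsilon}v,\mathbf 1_L)$ with weight $\epsilon$. The average of $w$ is zero, and that of $ww^\top$ is $\frac{1-\epsilon}{\epsilon}vv^\top\preceq sI$. So the first point constructed in the proof lies in the hull.

## 5 Lower bounds via fractional packing

We now add up many constraints of (2), each on a set of $k$ points whose convex hull passes very close to the origin. Each set consists of a point, a roughly opposite point, and $k-2$ further points that cancel most of their difference. The further points enter with small coefficients and can be taken from any region. This freedom is the reason why only $\eta$ appears in the limit.

### 5.1 Packing nearly infeasible sets

Fix $2\le k\le p+1$ and let $q=p-k+1$. Fix also a closed orthant $\mathcal Q$ of $\mathbb R^p$, parameters $\rho\in(0,1/4]$ and $\nu>0$, and bounded probability densities $g,h$ on $\mathbb S$ with $g,h\le Cf$. Let $\tau=\rho/(2k)$ and $0<\delta\le\tau$.

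Draw the following independently:

- $U_1$ with density $g$, and $U_3,\dots,U_k$ with density $h$;
- $T_1$ uniform on $[1,2]$, and $T_3,\dots,T_k$ uniform on $[\tau,2\tau]$;
- $\xi$ uniform on the intersection of $\mathcal Q$ with the unit ball.

Define

$$
e=\delta\xi-\sum_{l=3}^kT_lU_l,\qquad V=-T_1U_1+e,\qquad U_2=V/\|V\|. \tag{6}
$$

Note that $\|e\|\le\rho$. We first show that $U_2$ is distributed almost like $-U_1$.

**Proposition 5.** *The density $\varphi$ of $U_2$ satisfies*

$$
\varphi(u)\le(1+2\rho)^p\sup\{\bar g(u'):u'\in\mathbb S,\ \|u'-u\|\le2\rho\}.
$$

*Moreover, $\|\varphi-\bar g\|_1\to0$ as $\rho\to0$, uniformly in $\delta\le\tau$ and $\mathcal Q$.*

*Proof.* The vector $-T_1U_1$ is independent of $e$. Its density is $\varphi_0(v)=\bar g(v/\|v\|)\|v\|^{1-p}$ for $1\le\|v\|\le2$, and zero elsewhere. Hence

$$
\varphi(u)=\mathbb E\int_0^\infty\varphi_0(ru-e)\,r^{p-1}\,dr.
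$$

Where the integrand is nonzero, we have $1-\rho\le r\le2+\rho$ and $r/\|ru-e\|\le1+\rho$, and the direction of $ru-e$ is within $2\rho$ of $u$. This proves the first claim.

Passing to directions does not increase $L^1$ distances, so $\|\varphi-\bar g\|_1\le\sup_{\|e\|\le\rho}\|\varphi_0(\cdot-e)-\varphi_0\|_1$. The second claim follows from the continuity of translations in $L^1$. ∎

Let $\mathcal G$ be the set of $(v_1,\dots,v_k)\in\mathbb S^k$ such that $f(v_2)\ge\nu$ and $\operatorname{vol}(v_1,v_3,\dots,v_k)\ge\nu$. Here $\operatorname{vol}$ is the $(k-1)$-dimensional volume of the parallelepiped spanned by the vectors. Let $\psi_l$ be the sub-probability density of $U_l$ on the event $U=(U_1,\dots,U_k)\in\mathcal G$.

The next proposition transfers the construction to the sample. Its proof is in Appendix A.

**Proposition 6 (Packing).** *There are weights $\pi_{\mathbf i}\ge0$, depending on the data and indexed by tuples $\mathbf i=(i_1,\dots,i_k)$ of distinct indices, with the following properties.*

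*(a) Almost surely, if $\pi_{\mathbf i}>0$, then $\psi_l(u_{i_l})>0$ for all $l$, and $\operatorname{conv}\{u_{i_1},\dots,u_{i_k}\}$ contains a point of $\mathcal Q$ of norm at most $\delta$.*

*(b) Let $\ell_{i,l}=\sum_{\mathbf i:\,i_l=i}\pi_{\mathbf i}$ be the load of $i$ in position $l$. If $\Delta=n^{k-1}\delta^q\ge1$, then for each fixed integer $r\ge1$,*

$$
\mathbb E\Big(\ell_{i,l}-\frac{\psi_l(u_i)}{f(u_i)}\Big)^{2r}\le C\Big(\frac1n+\frac1\Delta\Big)^r.
$$

To return from directions to datapoints, suppose that $\|b_i\|\le R$ for all $i\in L$. If $v=\sum_{i\in L}d_iu_i$ is a convex combination, then

$$
c=\frac{v}{\sum_{i\in L}d_i/\|b_i\|}\in\mathcal B_L\qquad\text{and}\qquad\|c\|\le R\|v\|. \tag{7}
$$

**Proposition 7 (Aggregated inequality).** *Let $2\le k\le p+1$, and let $g,h$ be probability densities, not necessarily bounded, with $g,\bar g,h\le C_0f$. Put*

$$
\chi=\frac{g+\bar g+(k-2)h}{f}.
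$$

*For each $\epsilon\in(0,1)$ there is a $K$ with the following property. If $n\ge K$, $0<\delta\le1/K$ and $n^{k-1}\delta^{p-k+1}\ge K$, then with probability at least $1-\epsilon$ every feasible point of level $k$ satisfies*

$$
\frac1n\sum_{i=1}^n\big(\chi(u_i)+\epsilon\big)z_i\ \ge\ \frac{1-\epsilon}{1+\delta^2\operatorname{tr}W}. \tag{8}
$$

*Proof.* Truncate and renormalize $g,h$ to obtain bounded densities $g',h'$. Let $R\ge1$. For each orthant, apply Proposition 6 to $g',h'$, with $\delta/R$ in place of $\delta$. Put $\ell_i=\sum_l\ell_{i,l}$ and

$$
D=\frac1n\sum_{i=1}^n\Big(|\ell_i-\chi(u_i)|+\mathbf 1_{\{\|b_i\|>R\}}\Big).
$$

We first show that $\mathbb ED$ can be made arbitrarily small. Proposition 6(b) with $r=1$ gives

$$
\begin{aligned}
\mathbb ED\le{}&2\|g-g'\|_1+(k-2)\|h-h'\|_1+\|\varphi-\bar g'\|_1+k\,\mathbb P(U\notin\mathcal G)\\
&+\mathbb P(\|b_1\|>R)+C\big((1+R^q)/K\big)^{1/2}.
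\end{aligned}
$$

Furthermore,

$$
\mathbb P(U\notin\mathcal G)\le\|\varphi-\bar g'\|_1+\int_{\{f<\nu\}}\bar g'+\mathbb P\big(\operatorname{vol}(U_1,U_3,\dots,U_k)<\nu\big).
$$

The last two terms do not depend on $\delta$. They vanish as $\nu\to0$, because $\bar g'\le Cf$ and the $k-1\le p$ vectors are almost surely linearly independent. By Proposition 5, it therefore suffices to choose $g'$ and $h'$, then $\rho$, $\nu$, $R$ and $K$, in this order.

Call $i$ *bad* if $\ell_i>\chi(u_i)+\epsilon$ or $\|b_i\|>R$. There are at most $nD/\epsilon$ bad indices. Since $\chi\le kC_0$, their total load is at most $nD(1+kC_0/\epsilon)$. Discard all tuples that contain a bad index. The original total weight is $\frac1k\sum_i\ell_i$, so the remaining weight is at least

$$
\frac1k\sum_{i=1}^n\chi(u_i)-nD\,(2+kC_0/\epsilon).
$$

We have $\mathbb E\chi(u_i)=k$. By the law of large numbers and Markov's inequality, we can thus ensure that with probability at least $1-\epsilon$ the remaining weight is at least $(1-\epsilon)n$ for all $2^p$ orthants.

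On this event, take any feasible point, and choose an orthant on which $c^\top w\le0$. By Proposition 6(a), (7) and Proposition 2(c), the index set $L$ of each remaining tuple of positive weight satisfies $z(L)\ge1/(1+\delta^2\operatorname{tr}W)$. The weighted sum of these inequalities gives (8). ∎

### 5.2 The limiting value of the hierarchy

**Theorem 1.** *Let $m$ be the critical level. Then, in probability and uniformly in $\kappa$,*

$$
\frac{\zeta_\kappa}{\lambda n}\ \longrightarrow\
\begin{cases}
0&\text{if }\kappa<m,\\
\min\{\eta,1/m\}&\text{if }m\le\kappa\le n.
\end{cases}
$$

Together with Proposition 1, this proves (3).

*Proof.* The upper bounds follow from Propositions 1 and 4. For the lower bound, apply Proposition 7 with $k=m$ and $\delta^2=\epsilon/(\lambda n)$. Its conditions hold for large $n$, since $\lambda n\to\infty$ and $\Delta_m\to\infty$. Optimal solutions have $\delta^2\operatorname{tr}W\le\epsilon$, and $\epsilon$ is arbitrary. Hence, for any fixed $g,h$ as in Proposition 7, all optimal solutions of all levels $\kappa\ge m$ satisfy

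$$
\frac1n\sum_{i=1}^n\chi(u_i)z_i\ge1-o_P(1). \tag{9}
$$

Let $\alpha=\min\{\eta,1/m\}<1/2$ and choose

$$
g=\frac{f\,\mathbf 1_{H^-}}{\eta},\qquad h=\frac{f-\alpha(g+\bar g)}{1-2\alpha}. \tag{10}
$$

Assumption 1 gives $\eta(g+\bar g)\le f$, so these densities satisfy the conditions of Proposition 7. Moreover,

$$
1-\alpha\chi=(1-m\alpha)\,h/f\ \ge\ 0\qquad\text{wherever }f>0. \tag{11}
$$

Thus (9) yields $\zeta_\kappa/(\lambda n)\ge\frac1n\sum_iz_i\ge\alpha-o_P(1)$. ∎

The proof also describes the optimal solutions. If $\eta<1/m$, they identify almost all mislabeled points. If $\eta>1/m$, they give the same average value to mislabeled and correctly labeled points.

**Corollary 1 (Optimal solutions).** *Let $m$ be the critical level, and let $z$ be part of an optimal solution of a level $\kappa\ge m$.*

*(a) If $\eta<1/m$, then $\frac1n\|z-z^\circ\|_1=o_P(1)$.*

*(b) If $\eta>1/m$, then $\frac1n\sum_{i:\,u_i\in A}(z_i-1/m)=o_P(1)$ for each fixed measurable $A\subseteq\mathbb S$.*

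*Proof.* In both cases, the proof of Theorem 1 gives $\frac1n\sum_iz_i=\alpha+o_P(1)$.

For (a), combining this with (9) and (11) gives $\frac1n\sum_iz_ih(u_i)/f(u_i)=o_P(1)$. On $H^+$ we have $h=(f-\bar f)/(1-2\eta)$, which is positive wherever $f$ is. For every $\epsilon>0$,

$$
\tfrac1nz(N^+)\le\mathbb P\big(u_1\in H^+,\ h(u_1)<\epsilon f(u_1)\big)+o_P(1).
$$

Letting $\epsilon\to0$ shows that $\frac1nz(N^+)=o_P(1)$. The claim follows from the identity $\|z-z^\circ\|_1=|N^-|-\sum_iz_i+2z(N^+)$.

For (b), we have $m\ge3$, $\chi=m$ wherever $f>0$, and $h\ge\epsilon_0f$ with $\epsilon_0=1-\alpha/\eta>0$. Let $\omega=\int_Af$. Both functions $h\pm\epsilon_0(\mathbf 1_A-\omega)f$ are probability densities that may replace $h$ in (9). Therefore

$$
\frac mn\sum_iz_i\ \pm\ \frac{(m-2)\epsilon_0}{n}\sum_i\big(\mathbf 1_A(u_i)-\omega\big)z_i\ \ge\ 1-o_P(1).
$$

The first term is $1+o_P(1)$, so the second is $o_P(1)$. Hence $\frac1n\sum_{u_i\in A}z_i=\omega/m+o_P(1)$, and the claim follows from the law of large numbers. ∎

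**Remark 2 (Nonlinear Bayes classifiers).** Propositions 3–7 use only the existence of the density $f$. If $\min\{f,\bar f\}$ has positive integral, we may take $g$ proportional to it and $h=f$. Then $\zeta_{m-1}/(\lambda n)\to0$, while $\zeta_m/(\lambda n)$ stays bounded away from zero. Thus the jump occurs at the same level for all overlapping classes with densities.

### 5.3 Growth below the threshold

Below the critical level, each increase of $\kappa$ raises the bound by a power of $n$. The assumptions of the next result hold for Gaussian mixtures with an intercept.

**Proposition 8.** *Suppose that $\lambda$ is fixed, $f$ is bounded and $\|a_i\|$ is bounded away from zero. If $1\le\kappa<p/3+1$, then $\zeta_\kappa$ has exact order*

$$
n^{\frac12+\frac{\kappa-1}{p-\kappa+1}},
$$

*in the sense that the ratio of these two quantities and its reciprocal are both bounded in probability.*

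*Proof.* Let $q=p-\kappa+1$ and $\theta=(\kappa-1)/q<1/2$.

For the upper bound, let $D_i=\min\{\delta_L:i\in L,\ |L|=\kappa\}$. Enlarging a set cannot increase $\delta_L$. So by Proposition 2(b), the point $w=0$, $W=sI$, $z_i=1/(1+sD_i^2)$ is feasible.

We claim that $\mathbb ED_i^{-2}\le Cn^{2\theta}$. This is immediate if $\kappa=1$. If $\kappa\ge2$, then $q>2$. All indices are regular for a suitable $M$, so Proposition 3 gives

$$
\mathbb ED_i^{-2}\le\int_0^\infty2t^{-3}\min\{1,Cn^{\kappa-1}t^q\}\,dt\le Cn^{2\theta}.
$$

Thus $\mathbb E\zeta_\kappa\le ps+C\lambda n^{1+2\theta}/s$. Take $s=n^{1/2+\theta}$ and apply Markov's inequality.

For the lower bound with $\kappa\ge2$, apply Proposition 7 with $k=\kappa$, $g$ as in (10), $h=f$ and $\delta=K^{1/q}n^{-\theta}$. Since $\chi$ is bounded, there is an $\epsilon_0>0$ such that, with probability at least $1-\epsilon$, all feasible points satisfy

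$$
\sum_iz_i\ge\frac{\epsilon_0n}{1+\delta^2\operatorname{tr}W}.
$$

For $\kappa=1$, the same inequality follows from (4) and Proposition 2(c), with $\delta$ a constant such that $\mathbb P(\|b_1\|>\delta)\le\eta/2$. In either case,

$$
\zeta_\kappa\ge\min_{s\ge0}\Big\{s+\frac{\epsilon_0\lambda n}{1+\delta^2s}\Big\}\ge\frac{2\sqrt{\epsilon_0\lambda n}}{\delta}-\frac1{\delta^2}.
$$

The first term has order $n^{1/2+\theta}$, and the second has the smaller order $n^{2\theta}$. ∎

## 6 Exactness of the relaxation

We now give conditions under which the gap is zero for finite $n$. Let $w^*$ be the hard-margin SVM of the correctly labeled points, that is, the shortest vector with $b_i^\top w^*\ge1$ for all $i\in N^+$. We begin with a deterministic certificate.

**Proposition 9 (Optimality certificate).** *Suppose that $N^+\neq\emptyset$ and $\|b_i\|\le R$ for all $i$. Let $\gamma\in(0,1)$ and $\lambda\ge4R^2\|w^*\|^4/\gamma$. Suppose that nonnegative weights $\pi_L$ are placed on sets satisfying*

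$$
|L|\le\kappa,\qquad|L\cap N^-|=1,\qquad\delta_L\le\frac1{4\sqrt{\lambda n}},
$$

*and that the loads $\ell_i=\sum_{L\ni i}\pi_L$ equal one on $N^-$ and are at most $1-\gamma$ on $N^+$. Then $(w^*,w^*w^{*\top},z^\circ)$ is the unique optimal solution of level $\kappa$.*

*Proof.* Let $(w,W,z)$ be feasible. Put $v=w-w^*$ and $P=vv^\top+\Sigma\succeq0$, so that

$$
\operatorname{tr}W=\|w^*\|^2+2v^\top w^*+\operatorname{tr}P. \tag{12}
$$

Consider a set $L$ with positive weight, and let $c$ be the shortest vector of $\mathcal B_L$. Since $R\|w^*\|\ge1$, we have $\lambda\ge\|w^*\|^2$, and hence $|c^\top w^*|\le1/2$. Using $t=1/(1-c^\top w^*)\le2$ in (5) gives

$$
z(L)\ge1-t^2c^\top Pc\ge1-\frac{\operatorname{tr}P}{4\lambda n}.
$$

The weights sum to $|N^-|$, so

$$
\lambda\sum_i\ell_iz_i\ge\lambda|N^-|-\tfrac14\operatorname{tr}P. \tag{13}
$$

Next, the optimality conditions for $w^*$ give $w^*=\sum_{i\in N^+}\mu_ib_i$, where $\mu_i\ge0$ and $b_i^\top w^*=1$ whenever $\mu_i>0$. In particular, $\sum_i\mu_i=\|w^*\|^2$. If $\mu_i>0$, then (5) for $L=\{i\}$ reads $z_i\ge-2t\,b_i^\top v-t^2b_i^\top Pb_i$. Take $t=2\mu_i/(\gamma\lambda)$ and sum over these indices to obtain

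$$
\frac{\gamma\lambda}2z(N^+)\ge-2v^\top w^*-\frac{2R^2\|w^*\|^4}{\gamma\lambda}\operatorname{tr}P\ge-2v^\top w^*-\tfrac12\operatorname{tr}P. \tag{14}
$$

Since $\sum_iz_i\ge\sum_i\ell_iz_i+\gamma z(N^+)$, adding (12)–(14) yields

$$
\operatorname{tr}W+\lambda\sum_iz_i\ \ge\ \|w^*\|^2+\lambda|N^-|+\tfrac14\operatorname{tr}P+\frac{\gamma\lambda}2z(N^+).
$$

The stated point is feasible with value $\|w^*\|^2+\lambda|N^-|$, so it is optimal. Any optimal solution has $P=0$ and $z(N^+)=0$. Then (13) forces $z_i=1$ on $N^-$. ∎

To obtain such weights, every mislabeled point must be surrounded by correctly labeled ones. Let $F=f+\bar f$. On $H^+$, this function depends only on the distribution of the features, and $\bar f/F$ is the probability of a wrong label.

**Assumption 2.** (i) The density $f$ is bounded, and almost surely $\|a_i\|\le R$ and $|a_i^\top w^\circ|\ge1$.

(ii) There is a compact set $\mathcal K\subset H^+$ such that $F$ is continuous and positive on a neighborhood of $\mathcal K$. On $H^+$, the function $\bar f$ is upper semicontinuous, vanishes outside $\mathcal K$, and satisfies $\bar f\le\eta_{\max}F$ for some $\eta_{\max}<1/2$.

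For example, take an intercept and features that are uniform on a ball, with a slab around the decision boundary removed. Flip the labels with any probability below $1/2$ on a compact subset of the interior with positive volume.

**Theorem 2.** *Let Assumption 2 hold, and let $2\le k\le p+1$ satisfy $k\eta<1$. There is a constant $\lambda_0$, depending only on $k$ and the distribution, with the following property. If $\lambda\ge\lambda_0$ and $\Delta_k$ grows at least as a positive power of $n$, then with high probability $(w^*,w^*w^{*\top},z^\circ)$ is the unique optimal solution of every level $\kappa\ge k$. In particular, $\zeta_k=\zeta$.*

*Proof.* We use the construction of §5.1 with any orthant and $g=f\mathbf 1_{H^-}/\eta$. Define

$$
G(u)=(1+2\rho)^p\sup\{\eta\bar g(u'):\|u'-u\|\le2\rho\},\qquad\tilde\eta=\int_{\mathbb S} G.
$$

By upper semicontinuity, $G$ decreases pointwise to $\eta\bar g$ as $\rho\downarrow0$. Hence $\tilde\eta\to\eta$.

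Fix $\eta'\in(\eta_{\max},1/2)$. For small $\rho$, the closed $2\rho$-neighborhood $\mathcal K'$ of $\mathcal K$ lies in $H^+$, and $F$ is continuous and positive on it. The function $G$ vanishes outside $\mathcal K'$, and uniform continuity of $F$ gives $G\le\eta'F$ for small $\rho$. Since $f\ge F/2$ on $H^+$, we have $G\le2\eta'f$, and $f$ is bounded away from zero on $\mathcal K'$.

As $k\eta<1$, we can fix such a $\rho$ for which also $1-\eta-\tilde\eta>(k-2)\eta$. Set

$$
h=\frac{f\mathbf 1_{H^+}-G}{1-\eta-\tilde\eta},\qquad
\omega=\frac{(k-2)\eta}{1-\eta-\tilde\eta}<1,\qquad
\gamma=\frac{(1-\omega)(1-2\eta')}2.
$$

Proposition 5 gives $\eta\psi_2\le G$, and $\psi_l\le h$ for $l\ge3$. Therefore

$$
\eta\sum_{l=2}^k\psi_l\ \le\ G+\omega(f\mathbf 1_{H^+}-G)\ \le\ (1-2\gamma)f\mathbf 1_{H^+}. \tag{15}
$$

Let $\epsilon=\gamma/(k+2)$. Since $U_2\in\mathcal K'$ almost surely, the condition $f(U_2)\ge\nu$ holds almost surely for small $\nu$. Moreover, $\mathbb P(\operatorname{vol}(u,U_3,\dots,U_k)<\nu)\to0$ uniformly in $u$ as $\nu\to0$, because $h$ is bounded and surface measure is rotation invariant. We may thus fix $\nu$ so that

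$$
(1-\epsilon)g\le\psi_1\le g. \tag{16}
$$

Apply Proposition 6 with $\delta=1/(4R\sqrt{\lambda n})$, which is at most $\tau$ for large $n$. By part (a), (15) and (16), each tuple of positive weight has its first index in $N^-$ and all others in $N^+$. By (7), its index set satisfies $\delta_L\le1/(4\sqrt{\lambda n})$.

The quantity $\Delta$ in part (b) is a constant multiple of $\Delta_k$. Taking $r$ large, Markov's inequality and a union bound show that with high probability $|\ell_{i,l}-\psi_l(u_i)/f(u_i)|\le\epsilon$ for all $i$ and $l$. On this event,

$$
\ell_{i,1}\ge\frac{1-2\epsilon}{\eta}\quad(i\in N^-),\qquad
\sum_{l=2}^k\ell_{i,l}\le\frac{1-2\gamma+k\epsilon}{\eta}\quad(i\in N^+).
$$

Divide the weight of each tuple by the load of its first index. The new loads equal one on $N^-$. On $N^+$ they are at most $(1-2\gamma+k\epsilon)/(1-2\epsilon)\le1-\gamma$. Since $\|w^*\|\le\|w^\circ\|$, Proposition 9 applies with $\lambda_0=4R^2\|w^\circ\|^4/\gamma$. ∎

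**Corollary 2 (Sharp threshold for exactness).** *Let Assumption 2 hold, let $m=\lfloor p/3\rfloor+2$, and suppose that $\eta\neq1/m$. For every sufficiently large fixed $\lambda$,*

$$
\mathbb P(\zeta_\kappa=\zeta)\ \longrightarrow\
\begin{cases}
1&\text{if }\kappa\ge m\text{ and }\eta<1/m,\\
0&\text{if }\kappa<m\text{ or }\eta>1/m.
\end{cases}
$$

*Proof.* For fixed $\lambda$, the quantity $\Delta_k$ is proportional to $n^{(3(k-1)-p)/2}$. Hence $\Delta_m$ has order at least $\sqrt n$, and Theorem 2 gives the first case.

If three does not divide $p$, then $\Delta_{m-1}\to0$. Otherwise $\Delta_{m-1}=\lambda^{-p/3}$. In Proposition 4, choose $\epsilon$ small and then $\lambda$ large. With high probability, $\zeta_{m-1}/(\lambda n)$ is then at most a constant smaller than $\eta$. If $\eta>1/m$, the same holds for $\zeta_n/(\lambda n)$. Proposition 1 gives the second case. ∎

## 7 Implications for Gaussian instances

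The outlier-free instances of [6] have two equally likely Gaussian classes, with covariance $\sigma^2I$ and centers one unit apart. They satisfy Assumption 1 with $\eta=\Phi(-1/(2\sigma))$, where $\Phi$ is the standard normal distribution function. Table 1 evaluates (3) for them. The dimension $p$ includes the intercept.

**Table 1.** Limiting gap of every level $\kappa\ge m$ for a fixed penalty. The limiting gap of all lower levels is 100%.

| features | $p$ | $m$ | $\sigma=0.2$ | $\sigma=0.5$ | $\sigma=1.0$ |
|---|---|---|---|---|---|
| 3 | 4 | 3 | 0% | 0% | 0% |
| 10 | 11 | 5 | 0% | 0% | 35.2% |
| 30 | 31 | 12 | 0% | 47.5% | 73.0% |

These limits are not predictions of the gaps reported in [6]. Those were computed for a cardinality constrained model with $n=100$ and $p$ comparable to $n$.

**Choice of the penalty.** A smaller penalty lowers the critical level. If $\lambda n\to\infty$ and $\lambda n=o(n^{2/(p-1)})$, then $m=2$, and the condition $\eta<1/m$ always holds. In this range, pairs close the gap and identify all but $o(n)$ of the mislabeled points, for every distribution satisfying Assumption 1. The proof of Proposition 7 uses only sets of size exactly $k$. The conclusion therefore also holds for the formulation **conic2** of [6], which omits singletons.

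## 8 Conclusions

On large random samples, the rank-one hierarchy for SVMs with the 0–1 loss improves its relative gap at one level only. For a fixed penalty, this level is about a third of the dimension. It closes the gap if the Bayes risk is at most its reciprocal, and otherwise no higher level does. Under a margin and interior label noise, the same thresholds determine when the relaxation is exact.

Our results do not cover dimensions that grow with $n$, or the cardinality constrained model. We have not determined the limiting value in general when some $\Delta_k$ tends to a positive constant, nor exactness when $\eta=1/m$. Finally, a large gap does not by itself imply that the vector $w$ returned by the relaxation is a poor classifier.

## Appendix A. Proof of Proposition 6

**The weights.** Let $\phi$ be the joint density of $U=(U_1,\dots,U_k)$. Define

$$
\Gamma(v)=\frac{\mathbf 1_{\mathcal G}(v)\,\phi(v)}{f(v_1)\cdots f(v_k)},\qquad
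\pi_{\mathbf i}=\frac{\Gamma(u_{i_1},\dots,u_{i_k})}{(n-1)(n-2)\cdots(n-k+1)}.
$$

The numerator of $\Gamma$ vanishes almost everywhere that its denominator does, since $g,h\le Cf$ and $f(v_2)\ge\nu$ on $\mathcal G$. Thus $\Gamma$ is the density, relative to the law of $k$ sampled directions, of the law of $U$ restricted to $\mathcal G$.

It follows that $\mathbb E[\ell_{i,l}\mid u_i]=\psi_l(u_i)/f(u_i)$. It also follows that any property holding almost surely for $U$ on $\mathcal G$ holds almost surely for all tuples of positive weight. One such property is $\psi_l(U_l)>0$. In addition, (6) gives

$$
T_1U_1+\|V\|U_2+\sum_{l=3}^kT_lU_l=\delta\xi.
$$

The coefficients are positive and their sum is at least one. Dividing by this sum proves (a).

**Two bounds on $\Gamma$.** We claim that, almost everywhere,

$$
\Gamma\le C\delta^{-q}\qquad\text{and}\qquad\int_{\mathbb S}\Gamma(v)f(v_l)\,dv_l\le C\quad\text{for each }l\in[k]. \tag{17}
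$$

Write $\phi(v)$ as $g(v_1)\prod_{l\ge3}h(v_l)$ times the conditional density of $U_2$ given the other directions. The factors $g/f$, $h/f$ and $1/f(v_2)$ are bounded on $\mathcal G$. Since $\|V\|\le3$, any bound on a conditional density of $V$ gives a bound, larger by at most $3^p$, on the corresponding conditional density of $U_2$.

For the first inequality, condition on $U_1,U_3,\dots,U_k$ spanning volume at least $\nu$. The vector $V-\delta\xi$ is then uniform on a $(k-1)$-dimensional parallelepiped of volume at least $\nu\tau^{k-2}$. So it lies within distance $\delta$ of a given point with probability at most $C\delta^{k-1}$. The independent vector $\delta\xi$ has norm at most $\delta$ and density at most $C\delta^{-p}$. Hence the conditional density of $V$ is at most $C\delta^{k-1-p}=C\delta^{-q}$.

For $l=2$, the second inequality holds because a conditional density integrates to one. For $l\ne2$, the integral is at most $C$ times the density of $U_2$ conditional on the directions $U_j$ with $j\notin\{2,l\}$. Under this conditioning, $V$ is the sum of $-T_lU_l$ and an independent vector. The density of $T_lU_l$ in $\mathbb R^p$ is bounded independently of $\delta$, so the same holds for $V$. This proves (17).

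**Moments of the loads.** We use the standard expansion of the moments of a $U$-statistic according to overlaps. Condition on $u_i$. For an ordered tuple $J$ of $k-1$ distinct indices other than $i$, let $\Gamma_J$ be the value of $\Gamma$ with $u_i$ in position $l$ and the directions indexed by $J$ in the other positions. Put $Y_J=\Gamma_J-\psi_l(u_i)/f(u_i)$. The centered load is the average of the $Y_J$.

Each $Y_J$ has mean zero. By (17), $|Y_J|\le C\delta^{-q}$, and the expectation of $|Y_J|$ over any one of its $k-1$ directions is at most $C$.

Expand the $2r$-th power of the average. A product $Y_{J_1}\cdots Y_{J_{2r}}$ has mean zero if one tuple is disjoint from all the others. Otherwise, the intersection graph of the $2r$ tuples has at most $r$ components. The tuples can then be reordered so that at least $r$ of them meet an earlier tuple. At the cost of a factor $(2r)!$, we sum only over sequences with this property.

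Let $j_t$ be the number of indices of $J_t$ that occur in earlier tuples. Given those tuples and $j_t$, there are at most $Cn^{k-1-j_t}$ choices for $J_t$. We bound $\mathbb E\prod_t|Y_{J_t}|$ by removing factors from last to first. If $j_t<k-1$, we integrate over a direction that does not occur earlier, which costs a factor $C$. If $j_t=k-1$, we use the bound $C\delta^{-q}$.

After division by the number of tuples, which has order $n^{k-1}$, step $t$ contributes at most

$$
C\ \text{ if }j_t=0,\qquad\frac Cn\ \text{ if }0<j_t<k-1,\qquad\frac C\Delta\ \text{ if }j_t=k-1.
$$

At least $r$ steps have $j_t>0$, and $\Delta\ge1$. Summing over the finitely many patterns $(j_1,\dots,j_{2r})$ gives the bound $C(1/n+1/\Delta)^r$, which proves (b). ∎
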